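# Interference Networks with General Message Sets: Universal Rate Transfers

Claude

*Autonomous unpublished manuscript*

*Abstract*—In an Interference Network with General Message Sets (IN-GMS), every group of transmitters holds a message for every group of receivers. Some exchanges of rate among these messages are possible on every discrete memoryless network. This paper asks for all of them. For two receivers and any number $K$ of transmitters, it is shown that they are generated by relabeling, discarding, and a family of XOR chains. For $K=2$ the only chain needed is the duplication of a bit, whereas for $K\ge3$ chains of length $K-1$ cannot be replaced by shorter ones. The converse rests on a new capacity theorem for two-receiver networks made of three independent multiple access bands, one heard by both receivers and one by each receiver alone. On these networks, rate splitting with superposition coding achieves the whole capacity region. Finally, it is shown that for three receivers and unrestricted $K$ the valid transfers are not recursively enumerable, so no algorithm can list them.

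## I. INTRODUCTION

Khosravi-Farsani and Marvasti [1] introduced the IN-GMS and built a coding scheme for its two-transmitter/two-receiver case from two blocks, the Multiple Access Channel (MAC) and the Broadcast Channel (BC). They found the capacity region when the two receivers hear orthogonal MACs. In Remark 2 after their Theorem 1, they enlarge their region by six transfers of rate, which hold whatever the channel is.

This raises a question. *What is the complete list of such transfers, and do they all come from the two building blocks?* A complete list describes everything that one achievable rate vector implies about a capacity region when the channel is unknown.

The closest earlier work is that of Grokop and Tse [2], who answered the question for BCs and MACs with up to three users. Tian [3] treated symmetric BCs. To our knowledge, the case of several transmitters and several receivers has not been studied. We prove three results.

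1. We find the capacity region, for all $3(2^K-1)$ messages, of two-receiver networks with a shared band and two separate bands. This class contains the orthogonal class of [1].
2. We give the complete list of transfers for two receivers. For $K=2$ it is generated by the MAC and BC operations of [2]. For every $K\ge3$ it is not.
3. We show that no effective list exists for three receivers when $K$ is unrestricted, although sixteen operations suffice when $K=1$ [2].

The coding scheme in the first result combines Han's MAC code [4] with Han–Kobayashi rate splitting [5]; the new part is the converse. Other capacity results for general message sets assume, for example, strong interference [6]. Some restriction on the channel is needed, since Marton's region, to which the region of [1] reduces for a BC, is not always optimal [7].

The second result also settles the two-decoder case of the source coding model of Yeung and Zhang [8], with arbitrarily many sources and encoders. Earlier results include an explicit outer bound that is tight on a special class [9], and the solution of networks with one source node and two sinks [10]. In multi-hop networks, two sinks are already as hard as many [11]. XOR codes for two sinks go back to the butterfly network [12]; see also [13].

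The third result uses the encoding of a word problem by dependent variables due to Kühne and Yashfe [14], which Yashfe [15] carried over to limits of entropy functions. We replace his Desargues theorem by a direct use of conditionally independent copies [16]; Chen [17] uses such copies to simulate machines. The new network ingredient is a construction in which three receivers test any number of dependencies. Its syndrome step is borrowed from the duality between storage codes and index codes [18].

Section II gives the definitions, and Section III the main results. The proof for three receivers is in the Appendix.

## II. PRELIMINARIES AND DEFINITIONS

Logarithms are to base 2, and all Random Variables (RVs) have finite alphabets. Let $\mathcal S$ be the family of nonempty subsets of $[1:K]$. For $r,u\in\mathbb R^{\mathcal S}$ and $\mathcal A\subseteq\mathcal S$, write $r(\mathcal A)=\sum_{S\in\mathcal A}r_S$ and $\langle u,r\rangle=\sum_Su_Sr_S$.

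A family $\mathcal D\subseteq\mathcal S$ is *lower* if it contains all nonempty subsets of its members. A vector $u\in\mathbb R_+^{\mathcal S}$ is *decreasing* if $u_S\ge u_{S'}$ whenever $S\subseteq S'$. Its level sets $\{u>\tau\}$ are then lower.

A *rank function* is a monotone submodular function on the subfamilies of $\mathcal S$ that vanishes at $\emptyset$. We use two standard facts.

**(F1)** If the RVs $U_S$ are independent given $Q$, then $\mathcal A\mapsto I(U_{\mathcal A};Z|U_{\mathcal A^c},Q)$ is a rank function for every RV $Z$ [4].

**(F2)** For a rank function $\rho$, the extension $\hat\rho(u)=\int_0^\infty\rho(\{u>\tau\})\,d\tau$ is monotone, positively homogeneous and subadditive on $\mathbb R_+^{\mathcal S}$ [19]. If $\rho(\mathcal A)=r(\mathcal A)$, then $\hat\rho(u)=\langle u,r\rangle$.

**Interference Networks with General Message Sets:** The network is discrete and memoryless, with $K$ transmitters and $L$ receivers. For $S\in\mathcal S$ and nonempty $T\subseteq[1:L]$, a message $M_{S,T}$ of rate $R_{S,T}$ is known to the transmitters in $S$ and wanted by the receivers in $T$. The messages are independent and uniform, and the encoders are deterministic. The capacity region is the closure of the set of rates achievable with vanishing average error.

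For $L=2$ we follow [1] and replace $T$ by an index $j$. Here $j=1,2$ means receiver $j$ alone, and $j=0$ means both. We write $R_j=(R_{S,j})_{S\in\mathcal S}$.

*Definition:* The transfer from $R$ to $R'$ is *universal*, written $R\succeq R'$, if every capacity region that contains $R$ also contains $R'$.

The *link network* of $R$ has a noiseless link of capacity $R_{S,T}$ for each pair $(S,T)$. This link carries a function of the messages known to all transmitters in $S$, and is heard by the receivers in $T$.

*Lemma 1)* If $R'$ is in the capacity region of the link network of $R$, then $R\succeq R'$.

*Proof.* On a network that supports $R$, send the link contents as the messages of a channel code with rates slightly below $R$. First add to each content an independent uniform shift, known to all terminals. The shifted contents are independent and uniform, so they are decoded with the average error of the channel code. Some fixed value of the shifts does at least as well. ∎

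## III. MAIN RESULTS

We begin with the capacity theorem, since it supplies the converse for the list of transfers.

*Definition:* A two-receiver IN-GMS is a *three-band network* if transmitter $k$ has input $X_k=(X_{k,0},X_{k,1},X_{k,2})$ from a product alphabet, and

$$\mathbb P(z_0,z_1,z_2|x_1,\dots,x_K)=\prod_{j=0}^2\mathbb P_j(z_j|x_{1,j},\dots,x_{K,j}),\qquad Y_1=(Z_0,Z_1),\quad Y_2=(Z_0,Z_2).$$

The three MACs $\mathbb P_j$ are arbitrary. For band $j$, choose RVs $U_S$, $S\in\mathcal S$, that are independent given $Q$, and let each $X_{k,j}$ be a function of $Q$ and $(U_S)_{S\ni k}$. Let $\mathcal P_j$ be the set of rank functions

$$\rho_j(\mathcal A)=I(U_{\mathcal A};Z_j|U_{\mathcal A^c},Q)$$

obtained in this way.

For rank functions $\rho=(\rho_0,\rho_1,\rho_2)$, let $\mathfrak R(\rho)$ be the set of $R\ge0$ for which there are vectors $0\le t_j\le R_j$, $j=1,2$, such that

$$(R_0+t_1+t_2)(\mathcal D)+(R_j-t_j)(\mathcal E)\le\rho_0(\mathcal D)+\rho_j(\mathcal E)\tag{1}$$

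for $j=1,2$ and all lower families $\mathcal D\subseteq\mathcal E$.

**Theorem 1)** The capacity region of a three-band network is the closure of the union of $\mathfrak R(\rho)$ over $\rho\in\mathcal P_0\times\mathcal P_1\times\mathcal P_2$.

*Remarks:*

1. For $K=2$ and constant $Z_0$, this is the orthogonal network of [1, Theorem 2]. The shared band is what makes the two receivers compete.
2. For $K=2$, the thirteen pairs $(\mathcal D,\mathcal E)\ne(\emptyset,\emptyset)$ are the thirteen error events of [1, Table 1]. Take the RVs $W_i,U_i,V_i$ of [1] from bands $0,1,2$ respectively, and set the binning rates to zero. It follows that the region of [1], enlarged by its Remark 2, is optimal on this class.
3. The region is single-letter. No cardinality bound on the auxiliary RVs is claimed, and none is needed below.

The converse uses a dual form of (1). Call $(u_1,u_2,v_1,v_2)$ *admissible* if the four vectors are nonnegative and decreasing, and

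$$u_j\le v_j\le u_1+u_2,\qquad j=1,2.$$

For such weights define

$$\Phi(R)=\langle u_1+u_2,R_0\rangle+\langle v_1,R_1\rangle+\langle v_2,R_2\rangle .$$

*Lemma 2)* A vector $R\ge0$ lies in $\mathfrak R(\rho)$ if and only if all admissible weights satisfy

$$\Phi(R)\le\hat\rho_0(u_1)+\hat\rho_0(u_2)+\hat\rho_1(v_1)+\hat\rho_2(v_2).\tag{2}$$

*Proof.* Suppose (1) holds. Integrate it over $\tau$ with $\mathcal D=\{u_j>\tau\}$ and $\mathcal E=\{v_j>\tau\}$, and add over $j$. The left side becomes $\Phi(R)+\sum_j\langle u_1+u_2-v_j,t_j\rangle\ge\Phi(R)$, which gives (2).

Conversely, suppose no $t$ in the box $0\le t_j\le R_j$ satisfies (1). By convex separation, some combination of the inequalities (1), with coefficients $\lambda_j(\mathcal D,\mathcal E)\ge0$, is violated for every $t$ in the box. Put

$$u_j=\sum\lambda_j(\mathcal D,\mathcal E)\mathbf 1_{\mathcal D},\qquad v_j'=\sum\lambda_j(\mathcal D,\mathcal E)\mathbf 1_{\mathcal E},\qquad v_j=\min(v_j',u_1+u_2).$$

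The weights $(u_1,u_2,v_1,v_2)$ are admissible. The minimum over $t$ of the left side of the combination is $\Phi(R)$. By (F2), its right side is at least the right side of (2). Hence (2) fails. ∎

*Proof of Theorem 1)*

*Encoding:* Fix $\rho$ and $t$, with independent auxiliary RVs in the three bands. For $j=1,2$, split $M_{S,j}$ into a public part of rate $t_{S,j}$ and a private index $m_{S,j}$. Collect $M_{S,0}$ and the two public parts into a public index $m_S$.

In each band draw an i.i.d. sequence $Q^n$. Given it, draw independent codewords $U_S^n$ according to $\prod P_{U_S|Q}$, as follows:

1. In band 0, draw one for each value of $(m_{S'})_{S'\supseteq S}$.
2. In band $j=1,2$, draw one for each value of $(m_{S'},m_{S',j})_{S'\supseteq S}$.

Transmitter $k$ knows the indices of all codewords with $S\ni k$, and forms its inputs symbol by symbol.

*Decoding:* Receiver $j$ looks for the unique tuple $(m_S,m_{S,j})_{S\in\mathcal S}$ whose codewords in bands $0$ and $j$ are jointly typical with $Y_j^n$ and the time-sharing sequences.

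*Analysis of error probability:* For a wrong tuple, let $\mathcal D$ be the smallest lower family containing every $S$ whose public index is wrong. Let $\mathcal E$ be the smallest lower family containing every $S$ with any wrong index. The codewords that differ from the transmitted ones are those in $\mathcal D$ for band 0 and those in $\mathcal E$ for band $j$.

The number of tuples with a given $(\mathcal D,\mathcal E)$ has exponent at most the left side of (1). By the packing lemma [20] and the independence of the bands, each is typical with probability at most $2^{-n(\rho_0(\mathcal D)+\rho_j(\mathcal E)-\delta)}$, where $\delta>0$ is arbitrarily small. Thus $(1-\eta)R$ is achievable for every $\eta\in(0,1)$.

*Converse:* Take a sequence of reliable codes with rates tending to $R$. Write $A_S=M_{S,1}$, $B_S=M_{S,2}$, $C_S=M_{S,0}$ and $M_S=(A_S,B_S,C_S)$. Define

$$\tilde R_{S,j}=\tfrac1nI(M_{S,j};Y_j^n)\quad(j=1,2),\qquad\tilde R_{S,0}=\min_j\tfrac1nI(M_{S,0};Y_j^n).$$

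By Fano's inequality $\tilde R\to R$. Next define

$$\rho_j(\mathcal A)=\frac1n\sum_{i=1}^nI(M_{\mathcal A};Z_{j,i}|M_{\mathcal A^c})\ \ge\ \frac1nI(M_{\mathcal A};Z_j^n|M_{\mathcal A^c}).$$

The inequality holds because the band is memoryless. Taking $U_S=M_S$ and a uniform time index $Q$ shows that $\rho_j\in\mathcal P_j$. By Lemma 2, it suffices to prove (2) for $\tilde R$.

We measure the interference in the shared band by the rank functions

$$f_1(\mathcal A)=\tfrac1nI(B_{\mathcal A};Z_0^n|A,C,B_{\mathcal A^c}),\qquad f_2(\mathcal A)=\tfrac1nI(A_{\mathcal A};Z_0^n|B,C,A_{\mathcal A^c}).$$

Fix lower families $\mathcal D\subseteq\mathcal E$. Let $\Theta=(A_{\mathcal E},B_{\mathcal D},C_{\mathcal D})$, and let $\bar\Theta$ consist of all the other messages. Apply the chain rule with $B_{\mathcal D}$ last. Since the messages are independent,

$$\tfrac1nI(\Theta;Y_1^n|\bar\Theta)\ge\tilde R_0(\mathcal D)+\tilde R_1(\mathcal E)+f_1(\mathcal D).\tag{3}$$

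The bands are independent given the messages, so

$$I(\Theta;Y_1^n|\bar\Theta)\le I(\Theta;Z_0^n|\bar\Theta)+I(\Theta;Z_1^n|\bar\Theta).$$

The last term is at most $n\rho_1(\mathcal E)$, because $\bar\Theta$ includes $M_{\mathcal E^c}$. For the shared band,

$$\begin{aligned}I(\Theta;Z_0^n|\bar\Theta)&=I(A_{\mathcal E\setminus\mathcal D};Z_0^n|\bar\Theta)+I(M_{\mathcal D};Z_0^n|M_{\mathcal D^c})\\&\le I(A_{\mathcal E\setminus\mathcal D};Z_0^n|A_{\mathcal E^c},B,C)+n\rho_0(\mathcal D)\\&=n\big(f_2(\mathcal E)-f_2(\mathcal D)+\rho_0(\mathcal D)\big).\end{aligned}$$

The inequality uses that $(B_{\mathcal D},C_{\mathcal D})$ is independent of the other messages. Combine these bounds with (3), and integrate with $\mathcal D=\{u_1>\tau\}$ and $\mathcal E=\{v_1>\tau\}$:

$$\langle u_1,\tilde R_0\rangle+\langle v_1,\tilde R_1\rangle+\hat f_1(u_1)\le\hat\rho_0(u_1)+\hat\rho_1(v_1)+\hat f_2(v_1)-\hat f_2(u_1).$$

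Since $v_1\le u_1+u_2$, fact (F2) gives $\hat f_2(v_1)-\hat f_2(u_1)\le\hat f_2(u_2)$. Therefore

$$\langle u_1,\tilde R_0\rangle+\langle v_1,\tilde R_1\rangle+\hat f_1(u_1)-\hat f_2(u_2)\le\hat\rho_0(u_1)+\hat\rho_1(v_1).$$

Add the same inequality with the receivers interchanged. The terms $\hat f_1(u_1)$ and $\hat f_2(u_2)$ cancel, and (2) remains. ∎

We now turn to the transfers. Let $e_{S,j}$ be the rate vector with one bit of type $(S,j)$. A *move* $x\to y$ replaces $R$ by $R-\lambda x+\lambda y$, for any $\lambda\ge0$ with $\lambda x\le R$. Consider the following moves.

**(A)** $e_{S,j}\to e_{S',j}$, for $S\subseteq S'$ and $j=0,1,2$.

**(B)** $e_{S,0}\to e_{S,j}$ and $e_{S,j}\to0$, for $j=1,2$.

**(C)** The *chain of length* $\ell\ge1$, for any $N_0,\dots,N_\ell\in\mathcal S$:

$$e_{N_0,1}+\sum_{i=1}^{\ell-1}e_{N_i,0}+e_{N_\ell,2}\ \to\ \sum_{i=1}^\ell e_{N_{i-1}\cup N_i,\,0}.\tag{4}$$

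Moves (A) and (B) relabel or discard a bit. To perform (4), let $m_i$ be a bit known to $N_{i-1}\cup N_i$. The links $N_0,\dots,N_\ell$ carry, in order,

$$m_1,\quad m_1\oplus m_2,\quad\dots,\quad m_{\ell-1}\oplus m_\ell,\quad m_\ell .$$

Receiver 1 decodes from the left and receiver 2 from the right. The case $\ell=1$, $N_0=N_1$ is *duplication*.

**Theorem 2)** For two receivers and any $K$, the following are equivalent:

(a) $R\succeq R'$.

(b) $\Phi(R')\le\Phi(R)$ for all admissible weights.

(c) $R'$ is obtained from $R$ by finitely many moves (A), (B), (C).

For $K\le2$, duplication is the only chain needed. For $2\le\ell\le K-1$, some chain of length $\ell$ cannot be obtained from (A), (B) and shorter chains.

*Remarks:*

1. For the nine-message network, the complete list consists of the six transfers of [1], six moves (A), three duplications, and discarding. Each is a MAC or BC operation.
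2. The first transfer that does not come from these two blocks is $e_{\{1\},1}+e_{\{2\},0}+e_{\{3\},2}\to e_{\{1,2\},0}+e_{\{2,3\},0}$.
3. Condition (b) is a linear program in $4(2^K-1)$ variables, and it depends only on $R-R'$. So borrowing rate and returning it never enables a new transfer.
4. By Lemma 1 and the codes above, (b) also describes the capacity region of the link network of $R$. With one transmitter per encoder, this is the two-decoder model of [8]. Binary linear codes are optimal for it.

*Proof of Theorem 2)*

*(c) implies (a).* Each move is a code for the link network, so Lemma 1 applies.

*(a) implies (b).* Fix a large integer $m$. We build a three-band network that supports $R$ and little else. In band $j$, transmitter $k$ inputs a word of $\lceil mR_{S,j}\rceil$ bits for each $S\ni k$. Let $\zeta_S$ be the common word if the transmitters in $S$ agree, and $*$ otherwise. The output is $(\zeta_S)_{S\in\mathcal S}$ with probability $1/m$, and an erasure otherwise. One erasure code per message shows that the capacity region contains $R$. Hence it contains $R'$.

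Take $\rho_j\in\mathcal P_j$ and a lower family $\mathcal D$. By (F1), $g_S(\mathcal A)=H(\zeta_S|U_{\mathcal A^c},Q)$ is a rank function, and

$$\rho_j(\mathcal D)\le\frac1m\sum_Sg_S(\mathcal D).$$

If $S\in\mathcal D$, then $g_S(\mathcal D)\le H(\zeta_S)\le mR_{S,j}+2$.

If $S\notin\mathcal D$, then every member of $\mathcal D$ misses some $k\in S$. The word of transmitter $k$ and one further bit determine $\zeta_S$, so $g_S(\{S':k\notin S'\})\le1$. Subadditivity gives $g_S(\mathcal D)\le K$. Therefore

$$\rho_j(\mathcal D)\le R_j(\mathcal D)+2^K(K+2)/m .$$

Theorem 1 and Lemma 2 now give $\Phi(R')\le\Phi(R)+O(1/m)$. Let $m\to\infty$.

*(b) implies (c).* Apply Lemma 2 to $R'$ with $\rho_j(\mathcal A)=R_j(\mathcal A)$. It gives $0\le t_j\le R_j'$ such that

$$(R_0'+t_1+t_2)(\mathcal D)+(R_j'-t_j)(\mathcal E)\le R_0(\mathcal D)+R_j(\mathcal E)\tag{5}$$

for $j=1,2$ and all lower $\mathcal D\subseteq\mathcal E$. The triples $(R,R',t)$ satisfying these conditions form a rational polyhedral cone. Sequences of moves can be scaled and concatenated, so we may assume that the triple is integral.

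Create $R_{S,j}$ *slots* with label $S$ and type $j$. Create $R'_{S,0}+t_{S,1}+t_{S,2}$ *public packets* with label $S$, and $R'_{S,j}-t_{S,j}$ packets with label $S$ that are *private* to receiver $j$. For receiver $j$, a packet may use a slot whose label is contained in its own label. The slot must have type $0$ or $j$ for a public packet, and type $j$ for a private one.

Consider any set of packets of receiver $j$. Let $\mathcal D$ be the lower family generated by the labels of its public members, and $\mathcal E$ the one generated by all its labels. The size of the set is at most the left side of (5), and the number of slots it may use equals the right side. By Hall's theorem, there is a matching $\mu_j$ of all packets of receiver $j$ into slots.

In $\mu_1\cup\mu_2$, each public packet has one edge from each matching. Only a slot of type 0 can have two edges. The components are therefore of four kinds.

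1. *An unused slot.* Discard it by (B).
2. *A private packet with its slot.* Use (A).
3. *A cycle, possibly a double edge.* All its slots have type 0. Serve its packets by (A) along $\mu_1$.
4. *A path with $\ell$ public packets and $\ell+1$ slots.* Orient it to begin with a $\mu_1$-edge; it then ends with a $\mu_2$-edge. If an end slot has type 0, one of the matchings assigns every packet to a slot of type 0. Use (A), and discard the spare slot. Otherwise the slot types are $1,0,\dots,0,2$, and we use (4) followed by (A).

Finally, use (B) to turn $t_j$ of the public packets into bits for receiver $j$. The result is $R'$.

*The chains that are needed.* Write $S_i=N_{i-1}\cup N_i$. For any $i$, the $\ell-1$ inner links of (4) can produce all outputs except the $i$th by (A): use $N_h$ for $S_h$ when $h<i$, and $N_{h-1}$ when $h>i$. If $K\le2$, some $S_i$ contains $N_0\cup N_\ell$. The two end links then produce the remaining output by (A) and duplication.

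Now let $2\le\ell\le K-1$, and name $\ell+1$ of the transmitters $0,\dots,\ell$. Call the sets $\{i\}$ and $\{i-1,i\}$ of these transmitters *good*. For good $S$, give price 1 to $e_{S,0}$, to $e_{S,1}$ if $0\notin S$, and to $e_{S,2}$ if $\ell\notin S$. All other prices are 0. Moves (A) and (B) never raise the total price. The chain with $N_i=\{i\}$ raises it from $\ell-1$ to $\ell$.

Suppose that a chain of length $\ell'$ raises the price. All its sets $S_i$ are good, since otherwise the inner links would pay for every output, by the assignment above. Its end links must then have price 0, so $0\in N_0$ and $\ell\in N_{\ell'}$. Thus $S_1,\dots,S_{\ell'}$ lead from $0$ to $\ell$ through successively intersecting good sets. This forces $\ell'\ge\ell$. ∎

One more receiver changes the answer completely.

**Theorem 3)** For three receivers, the set of triples $(K,R,R')$ with integer rate vectors and $R\succeq R'$ is not recursively enumerable. This remains true if $R_{S,T}=0$ whenever $|S|>1$.

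*Remarks:*

1. Hence no algorithm can output rational universal moves, even infinitely many, that generate all three-receiver transfers for all $K$. Otherwise one could enumerate the valid triples by solving a linear program for each finite sequence of listed moves.
2. The number of transmitters is part of the input. Nothing is claimed for a fixed $K$.

## CONCLUSION

For two receivers, the universal rate transfers of the IN-GMS are generated by relabeling, discarding and XOR chains. The MAC and the BC account for all of them exactly when there are at most two transmitters. The proof also gives the capacity region of all three-band networks. For three receivers and unrestricted $K$, no effective list exists. We have not determined the list for two transmitters and three receivers.

## APPENDIX

*Proof of Theorem 3)*

There is a finitely presented solvable group $\Gamma$ with undecidable word problem [21]. The words equal to 1 are recursively enumerable, so the words different from 1 are not. From a word $\omega$ we compute $(K,R,R')$ such that $R\succeq R'$ if and only if $\omega\ne1$.

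*Step 1: A system of dependencies.* Introduce letters for the inverses, and for the prefixes of the relators and of $\omega$. This gives a finite semigroup presentation of $\Gamma$, on an alphabet $\Sigma$, whose relations all have the form $st=u$. It has a letter $w$ for $\omega$, and a letter $e$ with the relations $se=s$ and $es=s$ for all $s$. Thus $\omega=1$ if and only if the word $w$ can be turned into the word $e$ by substitutions $st\leftrightarrow u$.

Take variables $b_i$ and $s_{ij}$ of size 2, for $s\in\Sigma$ and distinct *colors* $i,j\in[1:4]$. Take one more variable $z$, of size 1. Impose the following dependencies.

**(D1)** Each of $b_i,b_j,s_{ij}$ is determined by the other two.

**(D2)** For each relation $st=u$ and distinct $i,j,l$, each of $s_{ij},t_{jl},u_{il}$ is determined by the other two.

**(D3)** The variable $b_2$ determines $z$, and $(w_{12},e_{12},z)$ determines $b_2$.

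For a variable $v$, let $d_v$ be its size, and let $\sigma_{v,1},\dots,\sigma_{v,m_v}$ be the sets listed as determining it. Put $d=\sum_vd_v$ and $d'=\sum_vm_vd_v$.

*Step 2: The network.* For each $v$, create the following messages, all of rate $d_v$:

- $M_{v,0},\dots,M_{v,m_v}$, wanted by receivers 2 and 3;
- $P_{v,1},\dots,P_{v,m_v}$, wanted by receivers 1 and 3.

Each link in Table 1 has its own transmitter, and $k$ ranges over $[1:m_v]$.

| Link | Capacity | Messages known | Heard by |
|---|---|---|---|
| $G_{v,k}$ | $d_v$ | $M_{v,k-1},\ M_{v,k}$ | 1, 2 |
| $G'_{v,k}$ | $d_v$ | $P_{v,k},\ M_{v,k},\ M_{\sigma_{v,k},0}$ | 1, 3 |
| $F_1$ | $d-8$ | all $M_{v,0}$ | 1 |
| $F_2$ | $d$ | all $M_{v,m_v}$ | 2 |
| $F_3$ | $d+d'$ | all $M_{v,0}$ and all $P_{v,k}$ | 3 |

Table 1. The links. Here $M_{\sigma,0}=(M_{v,0})_{v\in\sigma}$.

Let $R$ list the link capacities and $R'$ the message rates, merging messages of the same type. This link network is itself a memoryless network that supports $R$. By Lemma 1, $R\succeq R'$ if and only if its capacity region contains $R'$.

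*Step 3: A code when $\omega\ne1$.* Fix $\epsilon>0$. The group is solvable, hence amenable. Let $\Sigma$ act by left multiplication on a Følner set, complete these partial maps to permutations, and take disjoint copies. For arbitrarily large $N$, this gives permutations $\pi_s$ of $2N$ points with three properties:

- $\pi_e$ is the identity;
- $\pi_s\pi_t$ and $\pi_u$ differ on at most $\epsilon N$ points, for each relation $st=u$;
- $\pi_w$ has at most $\epsilon N$ fixed points.

View them as matrices over $\mathbb F_2$. The dimension of $\ker(I-\pi_w)$ is the number of cycles of $\pi_w$, which is at most $(1+\epsilon)N$. Choose a linear map $\Lambda:\mathbb F_2^{2N}\to\mathbb F_2^N$ such that $\mathcal K=\ker(I-\pi_w)\cap\ker\Lambda$ has dimension at most $\epsilon N$. For $b_i\in\mathbb F_2^{2N}$, set

$$s_{ij}=b_i-\pi_sb_j,\qquad z=\Lambda b_2 .$$

Restrict $b_2$ to a complement of $\mathcal K$, and require $(\pi_s\pi_t-\pi_u)b_l=0$ for all relations and all $l$. Then

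$$s_{ij}+\pi_st_{jl}=u_{il},\qquad w_{12}-e_{12}=(I-\pi_w)b_2,$$

so (D1)–(D3) hold. The resulting tuples form a linear code $\mathcal C\subseteq\prod_v\mathbb F_2^{Nd_v}$ of dimension at least $(8-c\epsilon)N$, where $c$ depends only on the presentation. On $\mathcal C$, coordinate $v$ is a linear function $\phi_{v,k}$ of the coordinates in $\sigma_{v,k}$.

Use messages of $Nd_v$ bits, and send

$$G_{v,k}=M_{v,k}-M_{v,k-1},\qquad G'_{v,k}=P_{v,k}+M_{v,k}-\phi_{v,k}(M_{\sigma_{v,k},0}).$$

Link $F_1$ sends the syndrome of $(M_{v,0})_v$ with respect to $\mathcal C$. Links $F_2$ and $F_3$ send their messages uncoded. Receivers 2 and 3 decode by subtraction.

Receiver 1 obtains $M_{v,k}-M_{v,0}$ from the links $G$. It obtains $M_{v,0}-\phi_{v,k}(M_{\sigma_{v,k},0})$ from the syndrome, because this linear map vanishes on $\mathcal C$. So it recovers $P_{v,k}$. The code fits in $\lceil(1+c\epsilon)N\rceil$ channel uses. Hence $R'$ is in the capacity region.

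*Step 4: What every code must satisfy.* Suppose now that $R'$ is in the capacity region, and take reliable codes with rates tending to $R'$. From here on, entropies are divided by $n$ and all relations hold up to $o(1)$. "Determines" means that the conditional entropy is $o(1)$. The number of steps will not depend on $n$.

Condition on all messages except $M_{v,0},\dots,M_{v,k-1}$. Among the links heard by receiver 2, only $G_{v,1},\dots,G_{v,k}$ still vary, and they must deliver rate $kd_v$. Hence $H(G_{v,k}|M_{v,k})\ge d_v$. It follows that $(G_{v,k},M_{v,k})$ determines $M_{v,k-1}$.

Next condition on all messages except $M_{v,k}$, where $k\ge1$. Among the links heard by receiver 3, only $G'_{v,k}$ varies. In the same way, $(G'_{v,k},P_{v,k},M_{\sigma_{v,k},0})$ determines $M_{v,k}$.

Let $\Xi=(Y_1^n,P)$ and $h(\cdot)=H(\cdot|\Xi)$. Given $\Xi$, the tuple $M_{\sigma_{v,k},0}$ determines $M_{v,k}$, and hence $M_{v,0}$. Identify each variable $v$ with $M_{v,0}$. Then $h(v)\le d_v$, and (D1)–(D3) hold for $h$. Moreover, given $\Xi$, the variables $b_1,\dots,b_4$ determine all the messages $M$.

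Receiver 1 decodes $P$, so $H(\Xi)\le2d'+d-8$. Since $H(M,P)=2d'+d$, we have $h(M)\ge8$. Therefore

$$h(b_1,b_2,b_3,b_4)=8.\tag{6}$$

*Step 5: Copies.* Regard $b_i$ as a vertex of color $i$, and $s_{ij}$ as a directed edge labeled $s$. Regard $z$ as attached to $b_2$. Fix an integer $m$.

For $i=1,2,3,4$ in turn, take the tuple formed by $b_i$ and all present variables attached to it. Replace this tuple by $m$ conditionally independent copies, given $\Xi$ and all the other present variables.

We end with $m$ vertices of each color. There is an edge variable $s(x,y)$ for each $s\in\Sigma$ and each ordered pair of vertices of different colors. Each copy keeps its joint law with the variables that were not copied. So any four vertices of different colors, together with their attached variables and $\Xi$, have the original law. In particular, (D1)–(D3) hold throughout.

We claim that at every stage each set $V$ of vertices satisfies

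$$h(V)=2|V|.\tag{7}$$

Initially this follows from (6). At stage $i$, let $\mathcal B$ be the set of vertices of the other colors, and let $\Theta$ consist of all variables that are not copied. By (D1) and (D3), $\mathcal B$ determines $\Theta$. Thus $h(b_i|\Theta)=h(b_i|\mathcal B)=2$, and the $m$ copies of $b_i$ have entropy $2m$ given $\Theta$. This proves (7) for the set of all vertices. It follows for subsets, since each vertex has entropy at most 2.

*Step 6: A contradiction when $\omega=1$.* Fix a sequence of substitutions from $w$ to $e$, and take $m$ larger than its length. Fix vertices $x_1,x_2$ of colors 1 and 2. We maintain a connected graph $(V,E)$ of vertex and edge variables such that

$$h(E)\le2(|V|-1).\tag{8}$$

We also maintain in it a directed path from $x_1$ to $x_2$ that spells the current word. We start with the single edge $w(x_1,x_2)$. Vertices and edges are added to the graph and never removed.

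*Substitution $u\to st$.* Replace the edge $u(x,y)$ on the path by $s(x,x'),t(x',y)$, where $x'$ is a new vertex of a third color. By (D2), the second new edge is determined by the first and by $u(x,y)$. So $h(E)$ grows by at most 2, and (8) is preserved.

*Substitution $st\to u$.* Suppose the path contains $s(x,x'),t(x',y)$. If $x$ and $y$ have different colors, replace these edges on the path by $u(x,y)$. By (D2), $h(E)$ does not grow.

If $x$ and $y$ have the same color, one of them is an inner vertex of the path. Call it $p$, and let $a$ and $a'$ be the labels of the edges entering and leaving it. Choose a new vertex $p'$ whose color differs from those of $p$ and its two neighbors on the path. This is possible with four colors. Apply $a\to ae$ through $p'$, and then apply $ea'\to a'$. These two steps are of the kinds already treated. They replace $p$ by $p'$ on the path without changing the word, and we are now in the case of different colors.

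At the end, $E$ contains both $w(x_1,x_2)$ and $e(x_1,x_2)$. Let $z$ be the copy attached to $x_2$. By (D3), $(E,z)$ determines $x_2$. By (D1) and connectedness, it then determines all of $V$. From (7) and (8),

$$2|V|=h(V)\le h(E)+h(z)\le2|V|-1,$$

which is a contradiction. Hence $R\succeq R'$ if and only if $\omega\ne1$. ∎
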